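\documentclass[a4paper,12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{{\rm conv\,}}
\newcommand{\aff}{{\rm aff\,}}
\newcommand{\E}{{\rm E\,}}
\newcommand{\qed}{\hfill $\Box$ \bigskip \par}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{satz}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{algo}[lemma]{Algorithm}
\newtheorem{defi}[lemma]{Definition}

\begin{document}
\title{Relaxation with a Single Basis: Polynomial Pivoting Algorithms for Linear and Convex Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a convex set which is given by a separation oracle and contains a ball of radius $r$ inside a known cube $[-R,R]^d$. For $d\le m\le 2d$ we give a randomized relaxation algorithm whose whole state consists of at most $m$ constraints, each with a weight of $O(\log d)$ significant bits. In expectation it finds a point of the set in $O\big(\frac{d^2}{m-d+1}\log\frac{eR}{r}\big)$ steps, of which $O(d\log\frac{eR}{r})$ change the stored constraints. Thus a single basis, as in the simplex algorithm, gives the bound of the ellipsoid method, and $(1+\varepsilon)d$ constraints give the optimal order for fixed $\varepsilon>0$. For $n$ explicit integer inequalities of size $L$ a deterministic variant decides feasibility with $O(dL)$ pivots, in polynomial time and with $O(d\log(ndL))$ bits of work space. In the oracle model, with as little additional memory as we use, fewer than $d$ constraints do not allow a polynomial algorithm, and our number of pivots is optimal up to a logarithmic factor for small $r/R$. We also show that the rescaling to a regular simplex suggested by Betke need not converge.
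\end{abstract}

\section{Introduction}
In the {\em linear feasibility problem} F we are given nonzero vectors $a_1,\dots,a_n\in\R^d$ and numbers $b_1,\dots,b_n$, and we have to decide whether the system
\begin{equation}\label{F}
a_i^Tx\ge b_i,\quad i=1,\dots,n,
\end{equation}
has a solution, and to find one if it has. For its equivalence with linear optimization and for general background we refer to \cite{GLS}, \cite{S}.

In the {\em convex feasibility problem} the polyhedron is replaced by a convex set $K\subset\R^d$ with a separation oracle. Called at a point $x$, the oracle confirms $x\in K$ or returns a {\em constraint} $(a,b)$ with $a\ne0$ and $a^Tx\le b\le a^Ty$ for all $y\in K$. As usual we assume that there is a ball
\begin{equation}\label{ball}
B(x^*,r)\subset K\cap[-R,R]^d .
\end{equation}
Only $R$ is known, and we take it to be a power of 2.

A relaxation algorithm proposes a point, receives one violated constraint and proposes the next point. Such algorithms differ greatly in what they carry from step to step. The dual simplex algorithm carries a {\em basis}, i.e.\ $d$ of the given constraints with independent normals, and $d$ reduced costs. No polynomial version of it is known. The polynomial relaxation algorithms known to us carry much more. {\sc Khachiyan}'s algorithm \cite{Kh} keeps an ellipsoid, described by a computed $d\times d$ matrix or by weights on all the constraints \cite{BT}, and needs $O(d^2\log(dR/r))$ steps. {\sc Yamnitsky} and {\sc Levin} \cite{YL} keep a simplex, but its facets are computed combinations of constraints. {\sc Vaidya}'s algorithm \cite{V} needs only $O(d\log(dR/r))$ steps and keeps a large multiple of $d$ constraints, which {\sc Anstreicher} \cite{A} reduced to $25d$. The arithmetic per step of such methods has since been lowered to $O(d^2)$, see \cite{JLSW}, \cite{X2}.

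{\sc Betke} \cite{Be} tried to unite the two kinds of algorithms. He gave a combinatorial algorithm, whose state is a spherical simplex formed by given constraints, and he made it polynomial by rescaling. But the accumulated rescaling is again a computed matrix. The same holds for the later rescaling algorithms for oracles, see \cite{DV}, \cite{HR}, \cite{DVZ}, and the polynomial shadow vertex algorithm of {\sc Kelner} and {\sc Spielman} \cite{KS} also transforms the space. {\sc Betke} pointed out two possible ways around this. First, the combinatorial algorithm might itself be polynomial. It is {\sc Wolfe}'s method \cite{W} for unit vectors, and for {\sc Wolfe}'s method in general exponential examples are now known \cite{DHR}, \cite{DM}. Second, one might make the current simplex regular after every iteration. Then a simplex and a weight for each facet would describe the state. He left open whether this converges.

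We show that a basis and $d$ short weights are indeed enough for a polynomial algorithm. More generally, under assumption (\ref{ball}) and for $d\le m\le2d$, a randomized algorithm which keeps $m$ weighted constraints finds a point of $K$ after an expected number of
$$
O\Big(\frac{d^2}{m-d+1}\,\log\frac{eR}{r}\Big)
$$
steps (Theorem \ref{main}). For $m=d$ a step has the linear algebra of a step of the revised simplex algorithm. For $m=\lfloor(1+\varepsilon)d\rfloor$ with fixed $0<\varepsilon\le1$ the number of steps has the best possible order. For integer instances of F the case $m=d$ can be made deterministic (Theorem \ref{detthm}). As a consequence F can be solved in polynomial time with only $O(d)$ registers, each of length logarithmic in the size of the input (Theorem \ref{space}).

These are not simplex algorithms, as the bases need not be feasible or dual feasible, and nothing follows for diameters of polytopes. Because of the weights they are not combinatorial in the strict sense of \cite{Be}. Our bounds depend on the size of the numbers; a strongly polynomial algorithm of a quite different kind has been announced in \cite{X1}.

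The idea is to give up a body which is known to contain $K$. We control only a weighted sum of the slacks at the unknown point $x^*$, and only in expectation. A violated constraint is mostly used to change the weights slightly and is then forgotten. Rarely it is stored, with a large weight. The slack of this constraint at $x^*$ is a gain in the first case and a loss in the second, and the probabilities are chosen such that the two cancel.

The single ingredients have a history. Our change of weights is a multiplicative update in the spirit of mirror descent \cite{NY}; such updates were combined with rescaling in \cite{HR}. The determinant and the numbers $\tau_j$ below are those used by {\sc Vaidya}. Keeping a row with small probability and large weight is familiar from row sampling \cite{CMP}. Exchanging and deleting rows according to determinants appears in \cite{Kn} and \cite{HM}. As far as we know, their combination and the cancellation are new.

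The paper is organized as follows. Section 2 contains the randomized algorithm and its analysis. In section 3 we turn to F and remove the randomness. In section 4 we prove lower bounds and answer {\sc Betke}'s question on the regular simplex in the negative. Section 5 deals with the linear algebra and the work space.

\section{Algorithms}
Throughout this section we assume (\ref{ball}) and fix an integer $m$ with $d\le m\le 2d$. We put
$$
\Lambda=d\ln\frac{eR}{r},\qquad \kappa=\frac{m+1}{m+1-d},
$$
and denote by $W$ the least power of 2 with $W^2\ge16\kappa$. Thus $1<\kappa\le d+1$, $W\ge8$ and $W^2<64\kappa$.

The {\em slack} of a constraint $(a,b)$ is the function $s(x)=a^Tx-b$. We call the constraint {\em valid} if $s(x^*)\ge r\|a\|$. By (\ref{ball}) all answers of the oracle are valid, and so are the constraints $x_j\ge-R$.

\begin{defi}
A {\em weighted system} $Q$ is a finite list of constraints $(a_j,b_j)$, whose normals span $\R^d$, together with weights $w_j>0$. Repetitions are allowed. We write $s_j$ for the slacks and
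$$
u_j=w_ja_j,\qquad H=\sum_j u_ju_j^T,\qquad \tau_j=u_j^TH^{-1}u_j .
$$
The {\em center} of $Q$ is the point $x$ which minimizes $\sum_j(w_js_j(x)-\tau_j)^2$.
\end{defi}

The center is the solution of the linear system
\begin{equation}\label{normal}
\sum_j\big(w_js_j(x)-\tau_j\big)u_j=0 .
\end{equation}
Taking a trace gives $\sum_j\tau_j=d$. By the formula
\begin{equation}\label{rank}
\det(H\pm uu^T)=(1\pm u^TH^{-1}u)\det H
\end{equation}
the deletion of the $j$--th constraint multiplies $\det H$ by $1-\tau_j$. In particular $0\le\tau_j\le1$. For a basis all $\tau_j$ are 1, and the center is given by $s_j(x)=1/w_j$.

For a further constraint $(a,b)$ let $\omega$ be the largest integer power of 2 with $\omega^2a^TH^{-1}a\le1$, and let $c_j=\omega\,u_j^TH^{-1}a$. Then
\begin{equation}\label{coef}
\sum_jc_ju_j=\omega a,\qquad \frac14<\sum_jc_j^2=\omega^2a^TH^{-1}a\le1 .
\end{equation}
We use the constraint in two ways.

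\begin{defi}
Let $Q$ be a weighted system of at most $m$ constraints. The {\em shift} by $(a,b)$ with step length $\eta\in(0,1/2]$ replaces every $w_j$ by $(1-\eta c_j)w_j$. The {\em pivot} on $(a,b)$ appends $(a,b)$ with weight $W\omega$. If there are then $m+1$ constraints, it deletes one for which $\tau_j$, computed in the enlarged system, is smallest.
\end{defi}

We start from the system $Q_0$ of the constraints $x_j\ge-R$, $j=1,\dots,d$, with weights $1/R$. Progress is measured by the {\em potential}
$$
\Phi(Q)=\sum_jw_js_j(x^*)-\frac12\ln\det H ,
$$
which the algorithm cannot evaluate. In Lemmas \ref{range} to \ref{round} all constraints are supposed to be valid.

\begin{lemma}\label{range}
Every weighted system $Q$ satisfies $\Phi(Q)\ge\Phi(Q_0)-\Lambda$.
\end{lemma}
Proof. Let $g=(\det H)^{1/(2d)}$. As $\|H^{-1/2}u_j\|^2=\tau_j\le1$, the inequality of the arithmetic and geometric means gives
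$$
\sum_j\|u_j\|\ge\sum_ju_j^TH^{-1/2}u_j={\rm tr}\,H^{1/2}\ge dg .
$$
By validity $w_js_j(x^*)\ge r\|u_j\|$. Hence $\Phi(Q)\ge d(rg-\ln g)\ge d(1+\ln r)$. On the other hand $\Phi(Q_0)\le2d+d\ln R$. \qed

\begin{lemma}\label{jensen}
If the weights $w_j$ are replaced by $(1+\xi_j)w_j$ with $\xi_j>-1$, then the potential increases by at most
$$
\sum_j\xi_jw_js_j(x^*)-\sum_j\tau_j\ln(1+\xi_j).
$$
\end{lemma}
Proof. By the Cauchy--Binet formula the numbers $\det(u_j:j\in S)^2/\det H$ form a probability distribution on the sets $S$ of $d$ indices. The probability of $j\notin S$ is $\det(H-u_ju_j^T)/\det H=1-\tau_j$. For the new matrix $H'$ Jensen's inequality therefore yields
$$
\ln\frac{\det H'}{\det H}=\ln\E\prod_{j\in S}(1+\xi_j)^2\ge2\sum_j\tau_j\ln(1+\xi_j).
$$
This is the assertion. \qed

The next two lemmas are the core of the paper. The unknown quantity $\omega s(x^*)$ enters them with opposite signs.

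\begin{lemma}\label{shift}
Let $x$ be the center of $Q$, and let the slack $s$ of $(a,b)$ satisfy $s(x)\le0$. Then the shift by $(a,b)$ increases the potential by at most
$$
-\eta\,\omega s(x^*)+\eta^2 .
$$
\end{lemma}
Proof. We apply Lemma \ref{jensen} with $\xi_j=-\eta c_j$. We have $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, and $\sum_j\tau_jc_j^2\le1$. So the increase is at most
$$
-\eta\sum_jc_j\big(w_js_j(x^*)-\tau_j\big)+\eta^2 .
$$
The scalar product of (\ref{normal}) with $\omega H^{-1}a$ gives $\sum_jc_j\tau_j=\sum_jc_jw_js_j(x)$. With (\ref{coef}) we obtain
$$
\sum_jc_j\big(w_js_j(x^*)-\tau_j\big)=\sum_jc_ju_j^T(x^*-x)=\omega\big(s(x^*)-s(x)\big)\ge\omega s(x^*).
$$
\qed

\begin{lemma}\label{pivot}
The pivot on a constraint with slack $s$ gives a weighted system of at most $m$ constraints and increases the potential by at most
$$
W\omega s(x^*)-\ln2 .
$$
\end{lemma}
Proof. By (\ref{rank}) and (\ref{coef}), appending the constraint multiplies $\det H$ by more than $W^2/4\ge4\kappa$. If a constraint is deleted, it has $\tau_j\le d/(m+1)$, so that $\det H$ is multiplied by $1-\tau_j\ge1/\kappa$. Altogether $\det H$ grows at least by the factor 4. In particular the normals still span $\R^d$. The sum in $\Phi$ gains the term $W\omega s(x^*)$ and possibly loses a nonnegative term. \qed

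To keep the weights short we round them. For an integer $t\ge1$ a {\em $t$--digit number} is a number $k\,2^h$ with integers $h$ and $2^t\le k<2^{t+1}$. Powers of 2 are of this form. {\em Rounding down} replaces a weight by the largest $t$--digit number not exceeding it. {\em Random rounding} replaces it by one of the two enclosing $t$--digit numbers, such that the expectation is unchanged.

\begin{lemma}\label{round}
Rounding down all weights increases the potential by at most $d\,2^{-t}$. Random rounding increases it in expectation by at most $d\,4^{-t}$.
\end{lemma}
Proof. We use Lemma \ref{jensen} and $\sum_j\tau_j=d$. In the first case $\xi_j\le0$ and $-\ln(1+\xi_j)\le\ln(1+2^{-t})\le2^{-t}$. In the second case $\E\xi_j=0$ and $|\xi_j|\le2^{-t}$, whence $-\E\ln(1+\xi_j)\le\E\xi_j^2\le4^{-t}$. \qed

\begin{algo}\label{rand}
Let $\eta=1/(4W)$, $p=1/(4W^2+1)$ and $t=\lceil\log_2(64d)\rceil$.
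\begin{enumerate}
\item Let $Q=Q_0$.
\item Call the oracle at the center $x$ of $Q$. If $x\in K$, stop. Otherwise let $(a,b)$ be the answer.
\item With probability $p$ pivot on $(a,b)$. Otherwise shift by $(a,b)$ with step length $\eta$ and round the weights randomly to $t$--digit numbers. Go to step 2.
\end{enumerate}
\end{algo}

\begin{satz}\label{main}
Let $K$ be a fixed convex set which satisfies (\ref{ball}), and let $d\le m\le2d$. The oracle may choose its answers with knowledge of the whole previous run. Then Algorithm \ref{rand} stores at most $m$ constraints between steps and finds a point of $K$ with probability 1. The expected number of constraints returned by the oracle is at most
$$
1542\,\frac{m+1}{m+1-d}\;d\ln\frac{eR}{r},
$$
and the expected number of pivots is at most $6d\ln(eR/r)$.
\end{satz}
Proof. From $W^2<64\kappa\le128d$ we get $d\,4^{-t}\le1/(4096d)\le\eta^2$. Further $(1-p)\eta=pW$. We condition on the run up to and including an answer $(a,b)$ with slack $s$. By Lemmas \ref{shift}, \ref{pivot} and \ref{round} the expected increase of $\Phi$ in the following step 3 is at most
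$$
(1-p)\big(-\eta\,\omega s(x^*)+2\eta^2\big)+p\big(W\omega s(x^*)-\ln2\big)
=p\Big(\frac12-\ln2\Big)\le-\frac p6 .
$$
Let $T_k$ be the number of constraints returned in the first $k$ rounds and $Q_k$ the system after these rounds, both being constant after the algorithm has stopped. Summation gives
$$
\E\Phi(Q_k)\le\Phi(Q_0)-\frac p6\,\E T_k .
$$
By Lemma \ref{range} we have $\E T_k\le6\Lambda/p$ for every $k$. By monotone convergence the same bound holds for the total number $T$ of returned constraints, and $1/p\le257\kappa$. Each of them causes a pivot with conditional probability $p$. So the expected number of pivots is $p\,\E T\le6\Lambda$. \qed

The weights have $O(\log 2d)$ significant bits. It remains to see that their exponents are short as well. We write $\preceq$ for the usual order of symmetric matrices. The following lemma does not need validity.

\begin{lemma}\label{size}
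Let $Q$ arise from $Q_0$ by $k$ operations, each of which is a pivot or multiplies the weights by factors in $[1/2,2]$. Then with $\Gamma=1+W^2$
$$
\Gamma^{-k}I\preceq R^2H\preceq\Gamma^kI,\qquad \Gamma^{-k}\le Rw_j\|a_j\|\le\Gamma^k .
$$
\end{lemma}
Proof. At the start $R^2H=I$ and $R\|u_j\|=1$. A change of weights gives a matrix between $H/4$ and $4H$. The vector $u$ appended by a pivot has $1\le u^TH^{-1}u\le W^2$, so that $H\preceq H+uu^T\preceq\Gamma H$. A deleted vector satisfies $u_ju_j^T\preceq\tau_j(H+uu^T)$, and thus the resulting matrix is at least $H/\kappa$. As $\Gamma\ge\max\{4,\kappa\}$, the first claim follows. It shows that $\Gamma^{-k}\le R^2\|u\|^2\le\Gamma^k$ when $u$ is appended. Afterwards $\|u\|^2$ changes at most by a factor $4^k\le\Gamma^k$. \qed

Hence for $R=1$ and unit normals every weight in the first $k$ steps of Algorithm \ref{rand} can be written with $O(\log(2dk))$ bits.

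\section{A deterministic polynomial algorithm}
We now consider an instance (\ref{F}) with integer data $(A,b)$. Let $L$ be a known integer such that $2^L$ is at least $d+1$ and at least the absolute value of every subdeterminant of $(A,b)$. The size of the instance in the sense of \cite{S} is such a number. We use the standard passage to the {\em relaxed system}
\begin{equation}\label{relaxed}
a_i^Tx\ge b_i-2^{-2L-1},\quad i=1,\dots,n .
\end{equation}

\begin{lemma}\label{standard}
If (\ref{F}) is infeasible, then so is (\ref{relaxed}). Otherwise the solution set $K$ of (\ref{relaxed}) satisfies (\ref{ball}) with $R=2^{L+1}$ and $r=2^{-4L-1}$, and $\Lambda\le6dL$.
\end{lemma}
Proof. In the first case Farkas' lemma and Cramer's rule give an integer vector $y\ge0$ with $y^TA=0$ and $y^Tb\ge1$, which has at most $d+1$ nonzero entries, each at most $2^L$. The relaxation lowers $y^Tb$ by at most $1/2$. In the second case Cramer's rule gives a solution $x^*\in[-2^L,2^L]^d$ of (\ref{F}), and $\|a_i\|\le2^{2L}$ shows (\ref{ball}). Finally $1+(5L+2)\ln2\le6L$. \qed

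Thus on a feasible instance Algorithm \ref{rand} with $m=d$ solves (\ref{relaxed}) in $O(d^2L)$ expected steps. For comparison, the analysis in \cite{Be} gives $O(d^4L)$ iterations.

As there are only $n$ constraints, chance can be replaced by counting. We shift until one constraint has occurred so often that its pivot is paid for. This works as long as the weights stay close to their old values. If they do not, we gain from the strict convexity of $\Phi$ in the weights.

\begin{algo}\label{detalg}
Let $m=d$, $R=2^{L+1}$, $\eta=1/(128nW)$, $N=512n^2W^2$ and $t=\lceil\log_2(d/\eta^2)\rceil$. Let $Q=Q_0$ and repeat the following phase. When $240dL+1$ phases are completed, stop with infeasibility.
\begin{enumerate}
\item Save the current weights as $v_1,\dots,v_d$.
\item Do the following $N$ times.
\begin{enumerate}
\item If the center of $Q$ satisfies (\ref{relaxed}), stop with feasibility. Otherwise shift by the first violated constraint of (\ref{relaxed}) with step length $\eta$, and round the weights down to $t$--digit numbers.
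\item If $w_j/v_j\notin[1/2,2]$ for some $j$, replace the vector $w$ by $(v+w)/2$, round down, and end the phase.
\end{enumerate}
\item Pivot on a constraint which was used at least $N/n$ times in step 2.
\end{enumerate}
\end{algo}

Step 3 does not require $n$ counters. We can run step 2 again from the saved weights for $i=1,\dots,n$ in turn, counting only the occurrences of the $i$--th constraint.

\begin{satz}\label{detthm}
Algorithm \ref{detalg} decides whether an integer system (\ref{F}) is feasible. It makes $O(dL)$ pivots and runs in time polynomial in $n$, $d$ and $L$. Between steps it holds the indices of one basis and $O(d)$ numbers of $O(\log(2ndL))$ bits.
\end{satz}
Proof. By Lemma \ref{standard} a stop with feasibility is correct. Now let the instance be feasible. We show that each completed phase lowers $\Phi$ by at least $1/40$. By Lemmas \ref{range} and \ref{standard} at most $240dL$ phases can then be completed, so that a stop with infeasibility is correct as well.

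During step 2 the basis is fixed, and we write $\Phi$ as a function of the weights. By Lemmas \ref{shift} and \ref{round}, step 2(a) increases it by at most $-\eta\,\omega s(x^*)+2\eta^2$, where the first term is negative. We note that $N\eta=4nW$ and $N\eta^2=1/32$.

Suppose that the phase ends in step 2(b). Before the averaging we have $\Phi(w)\le\Phi(v)+1/16$. For a basis, $\frac12\ln\det H$ differs from $\sum_j\ln w_j$ by a constant. Hence
$$
\Phi\Big(\frac{v+w}2\Big)=\frac{\Phi(v)+\Phi(w)}2-\sum_j\ln\frac{v_j+w_j}{2\sqrt{v_jw_j}} .
$$
All terms of the sum are nonnegative, and one is at least $\frac12\ln\frac98$. Including the last rounding, the phase increases $\Phi$ by at most $\frac1{32}-\frac12\ln\frac98+\eta^2<-\frac1{40}$.

Suppose that the phase ends in step 3. Let $s$ be the slack of the chosen constraint and $\omega$ its factor at the time of the pivot. Throughout the phase every weight was at least a quarter of its value just before the pivot. Therefore the factor of this constraint was at least $\omega/4$ whenever it was used. So step 2 increased $\Phi$ by at most
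$$
-\frac Nn\,\eta\,\frac\omega4\,s(x^*)+2N\eta^2=-W\omega s(x^*)+\frac1{16}.
$$
By Lemma \ref{pivot} the phase increases $\Phi$ by at most $\frac1{16}-\ln2<-\frac1{40}$.

On any instance there are $O(dL)$ phases. Each has at most one pivot and $N=O(n^2d)$ shifts, which are repeated $O(n)$ times for the counting. All changes of weights are by factors in $[1/2,2]$. By Lemma \ref{size} the exponents of the weights are bounded by a polynomial in $n,d,L$, which gives the claim on the state. Everything else is computed in each step by linear algebra from the input and the weights, hence in polynomial time. \qed

A solution of (\ref{F}) itself will be obtained in Theorem \ref{space}. We add some remarks.
\begin{enumerate}
\item
In Theorem \ref{main} it is essential for the proof that $K$ is fixed before the run, since the expectation is taken for one point $x^*$. The stored constraints do not certify that $K$ is small. If Algorithm \ref{rand} is cut off after twice the bound of the theorem, we obtain a test for F with one--sided error probability at most $1/2$.
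\item
For a general oracle the stored constraints consist of about $md$ numbers. So there is no conflict with the lower bounds on memory in \cite{MSSV}, \cite{BZJ}. The point is that all these numbers are data and are never altered. If the constraints are sparse or have short names, the state is correspondingly small.
\item
The running time of Algorithm \ref{detalg} depends on $n$. We do not know whether a deterministic algorithm with one basis and $O(d)$ short numbers can be polynomial for arbitrary oracles. Nor do we know whether the factor $\kappa$ in Theorem \ref{main} is necessary when $m-d=o(d)$.
\end{enumerate}

\section{Lower bounds and the regular simplex}
We first compare Algorithm \ref{rand} with all algorithms that have a similar amount of memory.

\begin{defi}
The state of an {\em $(m,M)$--algorithm} is a set of at most $m$ constraints returned by the oracle, together with $M$ bits. The next point is an arbitrary function of the state, the number of the step and a random string. The next state may depend in addition on the answer of the oracle. Its constraints are taken from the old set and this answer. If the answer is added to the set, we speak of an {\em insertion}. The algorithm succeeds when the oracle confirms a point.
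\end{defi}

\begin{satz}\label{lower}
Let $d,\ell\ge2$ and $n=d(\ell+2)$. There is a family of systems of $n$ inequalities with unit normals, which satisfy (\ref{ball}) with $R=1$ and $r=2^{-\ell-2}$, such that the following holds for the oracle which returns the first violated inequality. Suppose that on each system an $(m,M)$--algorithm succeeds with probability at least $1/2$ within $T$ calls and $J$ insertions. Put
$$
G=\lceil M+m\log_2(n+1)+\log_2T\rceil+2,\qquad g=\lceil G/d\rceil .
$$
Then
\begin{enumerate}
\item $T\ge d\ell/4$,
\item $m\ge d$ or $\ell<G$,
\item $J\ge\frac d2\lfloor \ell/(2g)\rfloor$.
\end{enumerate}
\end{satz}
Proof. We choose independent uniform digits $\beta_{ih}\in\{0,1\}$ for $1\le i\le d$ and $1\le h\le\ell$. We call $(i,h)$ a {\em position} of {\em level} $h$, and number the positions $1,\dots,d\ell$ by increasing level. Let $z_{ih}=\sum_{k<h}\beta_{ik}2^{-k}+2^{-h}$. The system begins with the $2d$ constraints $r\le x_i\le1-r$, which have level 0. Then follows for each position the constraint
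$$
x_i\ge z_{ih}+r\ \text{ if }\beta_{ih}=1,\qquad x_i\le z_{ih}-r\ \text{ if }\beta_{ih}=0 .
$$
The digits determine a dyadic cube of side $2^{-\ell}$, and the ball of radius $r$ about its midpoint is feasible. If a point satisfies all constraints up to some position, then by induction its binary digits agree with $\beta$ up to this position.

For the first claim let $\nu$ be the largest position returned so far, with $\nu=0$ at the start and $\nu=d\ell+1$ after success. Given the random string and the previous answers, the digits after position $\nu$ are independent and uniform. So the next call increases $\nu$ by more than $q$ with probability at most $2^{-q}$, for $q=0,1,\dots$ The expected increase is at most 2, and thus $(d\ell+1)/2\le2T$.

For the other claims let $I$ be a set of at most $m$ indices of constraints. Let $h_i$ be the highest level in $I$ which belongs to the coordinate $i$, or 0 if there is none. We call the position $(i,h)$ {\em free} if $h>h_i$. The constraints with indices in $I$ do not depend on the free digits. Fix the random string, a step number, a string of $M$ bits, and a set $I$ with at least $G$ free positions. The point which the algorithm would propose from these data agrees with $\beta$ in the first $G$ free positions with probability at most $2^{-G}$. There are at most $T2^M(n+1)^m\le2^G/4$ choices of the step number, the bits and $I$. So with probability at least $3/4$ this happens for none of them.

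Consequently there is a successful run with at most $J$ insertions which has the following property. Whenever the proposed point satisfies all constraints of level at most $h$, fewer than $G$ positions of level at most $h$ are free for the stored set.

If $m<d$, some coordinate has $\ell$ free positions at the last call. This gives $\ell<G$.

Finally let $h\le\ell$ be a positive multiple of $2g$, and consider the first point of the run which satisfies all constraints of level at most $h$. All earlier answers have level at most $h$. So $h_i\le h$ for all $i$, and $\sum_i(h-h_i)<G\le dg$. Hence more than $d/2$ coordinates have $h-2g<h_i\le h$, and more than $d/2$ constraints with levels in this range have been inserted. The ranges for different $h$ are disjoint. \qed

On these systems Algorithm \ref{rand}, cut off after a polynomial number of steps, is an $(m,M)$--algorithm with $M=O(d\log(d\ell))$ by Lemma \ref{size}. For such $M$, an algorithm with fewer than $d$ constraints needs $2^{\ell-O(d\log(d\ell))}$ calls and is not polynomial. With $m\le2d$ and polynomially many calls it needs $\Omega(d\ell/\log(d\ell))$ insertions, once $\ell$ exceeds a constant multiple of $\log(d\ell)$. Algorithm \ref{rand} makes $O(d\ell)$ in expectation. For $m=\lfloor(1+\varepsilon)d\rfloor$ its number of calls is within a factor $O(1/\varepsilon)$ of the first bound, which holds for any amount of memory.

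\bigskip

For $m=d$ the coordinates $w_js_j(x)$ turn the cone of the basis into the positive orthant and the center into $(1,\dots,1)^T$. In this sense Algorithm \ref{rand} brings its cone into regular position after every step, as suggested in the fourth remark of \cite[section 3]{Be}. We show that with the weights proposed there the idea fails.

The combinatorial algorithm of \cite[section 2]{Be} treats constraints $a_i^Tx\ge0$ with unit normals on the unit sphere. For an affinely independent set $P$ of normals let $C(P)$ be the point of $\aff P$ nearest to the origin. The algorithm starts with one arbitrary normal and maintains $C(P)\in\conv P$. Then $C(P)/\|C(P)\|$ is the circumcenter of the spherical simplex spanned by $P$, and $\|C(P)\|$ is the cosine of its circumradius. If the circumcenter is infeasible, a most violated normal joins $P$, and a point moves from the old $C(P)$ towards the new one. Whenever it would leave $\conv P$ through a facet, the opposite vertex is deleted and the point heads for $C(P)$ of the smaller set. The iteration ends on arrival. The algorithm stops at a feasible circumcenter or if $0\in\conv P$.

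In the {\em regularized algorithm} each iteration is followed by a linear map of the normals and their normalization. The map turns the simplex into a regular one of the same circumradius and takes circumcenter to circumcenter. A simplex which is already regular is left as it is. If $P$ is a basis of the space and $C(P)=\sum\mu_ja_j$ with all $\mu_j>0$, the map must send the vectors $\mu_ja_j$ to a common multiple of the new vertices. So it is unique up to a factor and an orthogonal map.

\begin{prop}\label{cycle}
There is an instance with four constraints on $S^2$, whose feasible set has interior points, and a starting normal for which the regularized algorithm never stops, however ties are broken.
\end{prop}
Proof. Let $e\in\R^3$ be a unit vector, and let $p_1,p_2,p_3$ be unit vectors orthogonal to $e$ with sum 0. For $\alpha,\beta\in[1/8,3/8]$ and small $\delta>0$ let $A(\alpha,\beta,\delta)$ be the instance with the normals
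$$
a_j=\sqrt{1-\delta^2}\,p_j+\delta e\quad(j=1,2,3),\qquad a_4=\frac{v}{\|v\|},\quad v=\frac{a_1}{1+\alpha}-\frac{a_2}{\beta}+a_3 .
$$
As $a_1,a_2,a_3$ are independent, there is an $x$ with $a_1^Tx=a_3^Tx=1$ and $a_2^Tx=\beta$. It satisfies all constraints strictly. In particular the origin is not in the convex hull of the normals.

We follow one iteration from the regular simplex $P=\{a_1,a_2,a_3\}$, for which $C(P)=\delta e$. Constants in $O(\delta)$ will be independent of $\alpha,\beta$. Since $1/\beta>2$, we have $a_4^Te<0$, and $a_4$ is the only violated normal. The four normals are affinely independent, so the point moves from $\delta e$ towards the origin. We have
$$
3\delta e=a_1+a_2+a_3=\frac{\alpha}{1+\alpha}\,a_1+\frac{1+\beta}{\beta}\,a_2+\|v\|\,a_4 .
$$
The sum $\sigma$ of the three coefficients on the right is at least $11/3$. Hence the point leaves the tetrahedron at $y=3\delta e/\sigma$, in the relative interior of the facet spanned by $P'=\{a_1,a_2,a_4\}$, and $a_3$ is deleted. As $C(P')$ is the projection of the origin on $\aff P'$, we get $\|C(P')-y\|\le\delta$ and $\delta'=\|C(P')\|\le9\delta/11$. Moreover $\delta'>0$, because $P'$ is linearly independent.

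For $\delta=0$ we would have $v=-\frac{\alpha}{1+\alpha}p_1-\frac{1+\beta}{\beta}p_2\ne0$, and $P'$ would consist of three distinct points of a circle. By compactness the triangle $\conv P'$ is uniformly nondegenerate for small $\delta$, and $\|v\|$ is bounded away from 0. So the barycentric coordinates of $C(P')$ are
\begin{equation}\label{mu}
(\mu_1,\mu_2,\mu_4)=\frac1\sigma\Big(\frac{\alpha}{1+\alpha},\,\frac{1+\beta}{\beta},\,\|v\|\Big)+O(\delta).
\end{equation}
They are positive for small $\delta$, and the iteration ends with $P'$.

We may assume that the transformation sends $\mu_2a_2,\mu_1a_1,\mu_4a_4$, in this order, to the vectors $a_1',a_2',a_3'$ which belong to the parameter $\delta'$. The remaining normal $a_3=a_2/\beta-a_1/(1+\alpha)+\|v\|a_4$ goes to a positive multiple of
$$
\frac{a_1'}{1+\alpha'}-\frac{a_2'}{\beta'}+a_3',\quad\text{where}\quad
1+\alpha'=\frac{\beta\mu_2\|v\|}{\mu_4},\quad \beta'=\frac{(1+\alpha)\mu_1\|v\|}{\mu_4}.
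$$
By (\ref{mu}) we have $\alpha'=\beta+O(\delta)$ and $\beta'=\alpha+O(\delta)$. So we are in the same situation as before, with the instance $A(\alpha',\beta',\delta')$. Since $\delta$ decreases geometrically, the errors of all iterations add up to $O(\delta)$. If we begin with $\alpha=\beta=1/4$ and sufficiently small $\delta$, the parameters therefore never leave $[1/8,3/8]$, and the algorithm does not stop.

It remains to reach $\{a_1,a_2,a_3\}$ in $A(1/4,1/4,\delta)$. We start with $a_1$. For $\delta\to0$ we have $v\to-p_1/5-5p_2$, so that $a_4^Ta_1>0$ for small $\delta$. Thus $a_2$ or $a_3$ is added, and the resulting simplex is regular. Its circumcenter tends to $-p_k$, where $k\in\{2,3\}$ is the other index. As $a_4$ does not tend to $p_k$, the most violated normal is $a_k$, and the second iteration ends with $\{a_1,a_2,a_3\}$. \qed

\section{Implementation of the algorithms and work space}
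For $m=d$ the matrix $H$ is not needed. We number the constraints of the basis $1,\dots,d$. A step solves the two linear systems
$$
a_j^Tx=b_j+1/w_j\quad(j=1,\dots,d),\qquad \sum_j\gamma_ja_j=a .
$$
Then $a^TH^{-1}a=\sum_j(\gamma_j/w_j)^2$ and $c_j=\omega\gamma_j/w_j$. The shift reads
$$
w_j:=w_j-\eta\,\omega\gamma_j .
$$
This is the update of the reduced costs in the dual simplex algorithm, with a short step in place of the longest one. A pivot removes the constraint whose deletion leaves the largest determinant. By Lemma \ref{pivot} and its proof this is not the new one, so it is one with maximal $|\gamma_j|/w_j$. This is the ratio test with absolute values. A factorization of the basis changes only at pivots, and a step takes $O(d^2)$ arithmetic operations apart from the search for a violated constraint.

For $m>d$ a direct computation takes $O(d^3)$ operations per step. Here we save constraints, and do not compete with the arithmetic of \cite{JLSW}, \cite{X2}. We have not optimized the constants and have made no numerical experiments.

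Theorem \ref{detthm} bounds what is kept between steps, but the factorization and even the center are much longer than that. At a polynomial cost in time they need never be written down. We use the following theorem from \cite{CDL}, \cite{HAB}. Given distinct primes in unary and the residues of a nonnegative integer $X$ less than their product, the binary digits of $X$ can be computed in logarithmic space, and hence in polynomial time.

\begin{satz}\label{space}
There is a deterministic algorithm with read--only access to an integer system (\ref{F}) which decides its feasibility in time polynomial in $n,d,L$ and with $O(d\log(2ndL))$ bits of work space. For a feasible system it finds, within the same bounds, a set $I$ of at most $d$ indices such that the equations $a_i^Tx=b_i$, $i\in I$, are independent and all their solutions satisfy (\ref{F}).
\end{satz}
Proof. We run Algorithm \ref{detalg}. Apart from operations on short numbers it has to determine signs of expressions
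$$
\sum_j\gamma_j\Big(b_j+\frac1{w_j}\Big)-b,\qquad 1-\omega^2\sum_j\frac{\gamma_j^2}{w_j^2},\qquad
w_j-\eta\,\omega\gamma_j-z,\qquad \frac{\gamma_j^2}{w_j^2}-\frac{\gamma_k^2}{w_k^2}.
$$
Here $(a,b)$ is a relaxed constraint, $\omega$ is a power of 2 and $z$ is a $t$--digit number. They serve to test a constraint, to find its factor, to round and to pivot. By Lemma \ref{size} there are only polynomially many candidates for $\omega$ and $z$, which we try in turn.

By Cramer's rule $\gamma_j=\Delta_j/\Delta$ with determinants of $d\times d$ matrices whose rows are given normals or unit vectors. Multiplying by a positive common denominator turns each expression into an integer $X$ with $|X|<2^D$, where $D$ is polynomial in $n,d,L$. Let $q$ be a prime with $O(\log D)$ bits. From the residues of $\Delta$ and the $\Delta_j$ we obtain $X$ modulo $q$ with $O(d)$ registers of $O(\log(2ndL))$ bits.

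The same space suffices for a determinant modulo $q$. We compute the characteristic polynomials of the leading principal submatrices by the recursion of Samuelson and {\sc Berkowitz} \cite{Ber}. If a $k\times k$ matrix $U$ is bordered by a row $f^T$, a column $h$ and a corner entry $c$, the new coefficients are the first $k+2$ terms of the convolution of the old ones with
$$
(1,\,-c,\,-f^Th,\,-f^TUh,\,\dots,\,-f^TU^{k-1}h).
$$
This needs no division and only a constant number of vectors of residues, while the entries of the matrix are read from the input.

Now we apply the quoted theorem to $X+2^D$ and $D+1$ such primes, and recompute a residue whenever it is read. This gives the sign of $X$ within the stated bounds and proves the first assertion.

For a feasible system we start with $I=\emptyset$ and go through $i=1,\dots,n$. We add $i$ to $I$ if $a_i$ is independent of the normals with indices in $I$, and if (\ref{F}) remains feasible with equality in $I\cup\{i\}$. The first condition is tested by a Gram determinant as above. The second is an instance with at most $n+d$ inequalities and the same $L$. At the end let $V$ be the affine space defined by the equations in $I$. It contains a feasible point. Each slack is either constant on $V$ or positive at all feasible points of $V$. So the feasible points form a nonempty, open and closed subset of $V$, which must be all of $V$. \qed

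\end{document}
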